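# First Differencing in Panel Data Models with Nonlinear Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** First differencing leaves a linear factor model linear. We ask what it does to the sieve common correlated effects (SCCE) estimator of Maschmann and Westerlund (2025), which lets $m$ factors enter nonlinearly and needs $q\ge m$ cross-sectional averages in levels. We assume bounded factors, smooth responses and $T/N\to0$. We consider sieves of rank $o(T)$ that are fixed in advance and evaluated at the current differenced averages. If $q<2m$, then for a generic average response no such sieve removes any response that linear CCE does not already remove. Consistency on an open set of average responses is possible if and only if $q>2m$, or $q=2m$ and $m\le2$. Given enough smoothness, $\sqrt{NT}$ inference on an open set is possible if and only if $q\ge m+\nu(m)$, where $\nu(m)$ is the smallest target dimension of a nonsingular symmetric bilinear map on $\mathbb R^m$. One to five factors thus require 2, 4, 8, 10 and 14 averages. We also give a closed-form modification that needs only the rank condition in levels and permits unit roots in the idiosyncratic errors. The positive results add a vanishing amount of artificial noise to the averages.

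**JEL Classification:** C13; C14; C33.

## 1. Introduction

Suppose that $y_{i,t}\in\mathbb R$ and $x_{i,t}\in\mathbb R^d$ are observed for $i=1,\dots,N$ and $t=0,\dots,T$, and that

$$
y_{i,t}=x_{i,t}'\beta+g_i(f_t)+\varepsilon_{i,t},\qquad x_{i,t}=G_i(f_t)+v_{i,t}. \tag{1}
$$

Here $f_t\in\mathbb R^m$ is a vector of unobserved factors, and the responses $g_i$ and $G_i$ are unknown smooth functions. Maschmann and Westerlund (2025), henceforth MW, estimate $\beta$ by projecting out a sieve in the $q=d+1$ cross-sectional averages of the data. Their SCCE estimator extends the CCE approach of Pesaran (2006), and it has the same order condition, $q\ge m$.

In their application, MW find that the averages look integrated, so they difference the data and apply SCCE to the differences. With linear responses this step is harmless, because $\gamma_i'f_t$ becomes $\gamma_i'\Delta f_t$. With nonlinear responses, $g_i(f_t)-g_i(f_{t-1})$ depends on two factor values. The averages vanish in the limit whenever the two values coincide, so the injectivity condition of MW fails for the differenced model however large $d$ is. This raises the question studied here: *how many averages does SCCE need after first differencing?*

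Counting unknowns suggests $2m$, but this is right only for one or two factors. Take the factors to be bounded and $T/N\to0$, and consider sieves of rank $o(T)$ that are fixed in advance. We find three regimes.

- With fewer than $2m$ averages, the sieve is generically of no use. It removes only the responses that linear CCE already removes (Theorem 1).
- With more than $2m$ averages, consistency is generic. With exactly $2m$, it holds on an open set of average responses if and only if $m\le2$ (Theorem 2).
- For sufficiently smooth responses, $\sqrt{NT}$ inference on an open set is possible if and only if $q\ge m+\nu(m)$ (Theorem 3). The integer $\nu(m)$ was introduced by Hopf (1940), and $m+\nu(m)=3m-1$ for infinitely many $m$.

The loss can be avoided. If the differenced averages are cumulated within blocks and the sieve basis is then differenced, the rank condition in levels is enough (Theorem 4). This remains true when the idiosyncratic errors have unit roots and the factors follow an arbitrary bounded path. The positive results rest on a lemma of separate interest: once a little noise has been added to the averages, any basis computed from them can be used without sample splitting or conditions on its Gram matrix or derivatives (Lemma 1).

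The related econometric literature has two strands. The first treats non-stationarity in linear factor models (Bai and Ng, 2004; Kapetanios et al., 2011), where the present issue does not arise. The second treats nonlinear heterogeneity in levels (Freeman and Weidner, 2023; Beyhum and Mugnier, 2025; Freeman and Kristensen, 2026; Chen and Freeman, 2026). We know of no earlier analysis of differenced averages as proxies for nonlinear factors.

Several ingredients come from elsewhere. Nonsingular bilinear maps are known to obstruct embeddings without parallel tangents (Ghomi and Tabachnikov, 2008; Harrison, 2020). Our genericity argument for $q>2m$ follows Sauer et al. (1991) and the almost sure embedding theory of Barański et al. (2024). Cumulating differenced estimates is an idea of Bai and Ng (2004), and Baltagi and Li (2002) difference a series basis in observed regressors. Added noise is used to control data reuse by Dwork et al. (2015) and Tian and Taylor (2018).

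Section 2 describes the estimators, Section 3 gives the results, Section 4 applies them to the specifications of MW, and Section 5 concludes. Appendix A proves the main results and Appendix B the auxiliary lemmas.

**Notation.** $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ its inner product. A bar denotes an average over $i$. The constants $c,C>0$ may change from line to line, and w.p.a.1 means with probability approaching one. $\Omega$ is the closed unit ball of $\mathbb R^m$. For a fixed integer $k\ge2$, $\mathcal C$ is the Banach space of $C^k$ maps from the closed ball of radius two into $\mathbb R^q$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal C$.

## 2. Motivation and Estimation Procedure

Put $z_{i,t}=(y_{i,t},x_{i,t}')'$ and $\mathcal G_i=(g_i+\beta'G_i,\,G_i')'$, and let $\mathcal G$ be the limit of $\overline{\mathcal G}$. With $w_t=(f_t,f_{t-1})$, the differenced average $\Delta\bar z_t$ estimates $S(w_t)$, where

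$$
S(a,b)=S_{\mathcal G}(a,b)=\mathcal G(a)-\mathcal G(b).
$$

A sieve in $\Delta\bar z_t$ can remove a response $\psi$ only if $\psi(a)-\psi(b)$ is a function of $S(a,b)$. If $\mathcal G(f)=f$, this is Cauchy's functional equation, and $\psi$ must be affine. The case that is ideal in levels is therefore hopeless in differences.

Curvature helps. If $\mathcal G(f)=(f,B(f,f))$ with $B$ symmetric and bilinear, then

$$
S(a,b)=\big(a-b,\;B(a-b,\,a+b)\big).
$$

This determines $(a,b)$ for all $a\ne b$ when $B$ is *nonsingular*, meaning that $B(u,v)\ne0$ for all nonzero $u$ and $v$.

Let $\nu(m)$ be the least $n$ for which a nonsingular symmetric bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ exists. Hopf (1940) showed that $\nu(1)=1$, $\nu(2)=2$, and $m+2\le\nu(m)\le2m-1$ for $m\ge3$, with $\nu(m)\le2m-2$ for even $m$. He also showed that such a map embeds $\mathbb{RP}^{m-1}$ in the sphere of dimension $n-1$. For $j\ge1$, the space $\mathbb{RP}^{2^j}$ has no smooth embedding in $\mathbb R^{2^{j+1}-1}$ (Milnor and Stasheff, 1974, §11). Hence $\nu(m)=2m-1$ when $m=2^j+1$.

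From now on, $y_i$, $X_i$, $\varepsilon_i$ and $V_i$ stack the *differenced* variables over $t=1,\dots,T$. For any function $\psi$, the matrix $\Delta\psi$ stacks $\psi(f_t)-\psi(f_{t-1})$.

**Step 1 (Proxies).** Compute $\hat s_t=\Delta\bar z_t+N^{-1/2}\xi_t$, where the $\xi_t\sim\mathcal N(0,I_q)$ are drawn independently by the researcher.

**Step 2 (Basis).** Form a matrix $\hat P$ with $T$ rows from $\hat s_1,\dots,\hat s_T$. Let $M$ be the projection on the orthogonal complement of its columns.

**Step 3 (Slope).** Compute $\hat\beta=\big(\sum_iX_i'MX_i\big)^{-1}\sum_iX_i'My_i$.

The noise $\xi_t$ is used in the positive results. The negative results hold with or without it.

A *fixed sieve* is a sequence of non-random finite-dimensional spaces $\mathcal P_N$ of Borel functions on $\mathbb R^q$, each containing the affine functions. Row $t$ of $\hat P$ is then a basis of $\mathcal P_N$ evaluated at $\hat s_t$. The sieve is *admissible* if $\operatorname{rank}\hat P=o_p(T)$. This corresponds to the condition $K/T\to0$ of MW, where $K$ is the number of basis functions.

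We use three particular bases. Piecewise polynomials are taken on a grid of cubes of side $h\to0$, and in the first two bases only cubes within distance $N$ of the origin are used.

- The *grid sieve* is spanned by the affine and the piecewise constant functions.
- The *polar sieve* is spanned by the affine functions and the functions $\|s\|\,\pi(s/\|s\|,\|s\|)$, where $\pi$ is piecewise polynomial of degree $k-2$ on $\mathbb R^{q+1}$.
- The *cumulated basis* is not a fixed sieve. Split time into consecutive blocks of length $L$. In the block that follows period $t_0$, put $\hat c_{t_0}=0$ and $\hat c_t=\hat s_{t_0+1}+\dots+\hat s_t$. The regressors are $\pi(\hat c_t)-\pi(\hat c_{t-1})$, with $\pi$ piecewise polynomial of degree $k-1$ and with separate coefficients in each block.

## 3. Assumptions and Asymptotic Results

**Assumption 1 (Errors).** For each $i$, $\{(\Delta\varepsilon_{i,t},\Delta v_{i,t})\}$ is strictly stationary with mean zero. For some $\eta>0$, its moments of order $4+\eta$ are at most $C$, and its strong mixing coefficients satisfy $\sum_jj^2\alpha_i(j)^{\eta/(4+\eta)}\le C$. The limits

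$$
\Sigma_v=\lim\frac1{NT}\sum_i\mathbb E(V_i'V_i),\qquad \Theta=\lim\frac1{NT}\sum_i\mathbb E(V_i'\varepsilon_i\varepsilon_i'V_i)
$$

exist, and $\Sigma_v$ is positive definite.

**Assumption 2 (Factors and independence).** $f_t\in\Omega$ for all $t$. The factor process and the $2N$ processes $\{\Delta\varepsilon_{i,t}\}_t$ and $\{\Delta v_{i,t}\}_t$ are mutually independent.

**Assumption 3 (Function class).** The $\mathcal G_i$ are non-random and uniformly bounded in $\mathcal C$, and $\overline{\mathcal G}\to\mathcal G$ in $\mathcal C$.

**Assumption 4 (Dimensions).** $m\le q$, $T\to\infty$ and $T/N\to0$.

**Assumption 5 (Factor pairs).** $w_t$ has a fixed absolutely continuous distribution that does not depend on $t$.

Assumption 1 places the moment and mixing conditions of MW on the differences. The errors in levels may therefore be stationary or integrated. In the second case the averages have unit roots, and differencing is the natural response. Assumption 4 is maintained throughout, while Assumption 5 is used only in Theorems 2(i) and 3(ii).

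We say that $\hat\beta$ is *oracle normal* if

$$
\sqrt{NT}(\hat\beta-\beta)\overset{d}{\to}\mathcal N(0,\Sigma_v^{-1}\Theta\Sigma_v^{-1})
$$

and if $\Sigma_v$ and $\Theta$ are consistently estimated by $(NT)^{-1}\sum_iX_i'MX_i$ and $(NT)^{-1}\sum_i\hat\omega_i\hat\omega_i'$, where $\hat\omega_i=X_i'M(y_i-X_i\hat\beta)$.

**Lemma 1.** *Let Assumptions 1–4 hold. Let $\hat P$ be any measurable function of $\hat s_1,\dots,\hat s_T$ with rank $o_p(T)$, and put $R=\max_i\|M\Delta\mathcal G_i\|^2$.*

*(i) If $R=o_p(T)$, then $\hat\beta$ is consistent.*

*(ii) If $R=o_p(\sqrt{T/N})$, then $\hat\beta$ is oracle normal.*

The negative results already hold in very simple models. Given $\beta$, a map $\mathcal G=(g+\beta'G,G')'\in\mathcal C$ and a scalar $C^k$ function $\psi$, *design* $(\mathcal G,\psi)$ sets

$$
g_i=g+\gamma_i\psi,\qquad G_i=G+\gamma_i\psi\,e_1 .
$$

Here $e_1$ is the first coordinate vector and $\gamma_i=(-1)^i$, except that $\gamma_N=0$ if $N$ is odd. The factors are independent and uniform on $\Omega$, and all entries of the differenced errors are independent $\mathcal N(0,1)$. Assumptions 1–3 and 5 then hold, with $\overline{\mathcal G}=\mathcal G$.

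If $\psi$ is an affine function of $\mathcal G$, linear CCE is consistent in this design by Lemma 1. The first theorem says that a sieve adds nothing to this.

**Theorem 1.** *Let $q<2m$. For generic $\mathcal G$, the following holds for every $\psi$ that is not an affine function of $\mathcal G$ on $\Omega$. In design $(\mathcal G,\psi)$ there is a $c>0$ such that $\|\hat\beta-\beta\|\ge c$ w.p.a.1, for every admissible fixed sieve. The same holds for additive cubic splines with $J$ knots per average, chosen in any way from the $\hat s_t$, provided that $J\log T=o(T)$.*

The last sentence covers the basis implemented by MW, whose knots are empirical quantiles. The injective immersions are open in $\mathcal C$, so the theorem also applies to a generic map among those satisfying the rank condition in levels.

To state a rank condition for differences, write $(a,b)=(\bar f+re/2,\ \bar f-re/2)$ with $\|e\|=1$ and $r\ge0$. Let $\mathcal W$ be the compact set of triples $(\bar f,e,r)$ for which $a,b\in\Omega$. Define

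$$
\Phi_{\mathcal G}(\bar f,e,r)=\int_{-1/2}^{1/2}\nabla\mathcal G(\bar f+\tau re)\,e\,d\tau,\qquad
\Pi_{\mathcal G}=\left(\frac{\Phi_{\mathcal G}}{\|\Phi_{\mathcal G}\|},\ r\|\Phi_{\mathcal G}\|\right).
$$

Then $S=r\Phi_{\mathcal G}$. Thus $\Pi_{\mathcal G}$ gives the polar coordinates of $S$, extended to the diagonal $r=0$.

**Condition D.** On $\mathcal W$, $\Phi_{\mathcal G}$ does not vanish and $\Pi_{\mathcal G}$ is an injective immersion.

**Lemma 2.** *The maps satisfying Condition D form an open subset of $\mathcal C$. It is non-empty if and only if $q\ge m+\nu(m)$.*

**Theorem 2.**

*(i) Let Assumptions 1–5 hold. Suppose either that $q>2m$ and $\mathcal G$ is generic, or that $\mathcal G$ satisfies Condition D. Then the grid sieve with $Th^{2m}\to\infty$ is admissible and $\hat\beta$ is consistent.*

*(ii) Let $q=2m$ and $m\ge3$. For every $\mathcal G$ in an open dense subset of $\mathcal C$, there is a $\psi$ for which the conclusion of Theorem 1 holds.*

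Since $m+\nu(m)=2m$ exactly when $m\le2$, Theorems 1 and 2 determine when consistency on an open set is possible. Inference needs more.

**Theorem 3.**

*(i) Let $q<m+\nu(m)$. For every $\mathcal G$ in an open dense subset of $\mathcal C$, there are smooth scalar functions $\chi_1,\chi_2$ and an $r_0>0$ with the following property. Put $\mathcal G_\theta=\mathcal G+\theta_1\chi_1+\theta_2\chi_2$, where $\theta_j\in\mathbb R^q$ and $\|\theta_j\|\le r_0$. For any fixed sieve and Lebesgue almost every $\theta$, in design $(\mathcal G_\theta,\chi_1)$ either the sieve is not admissible or $\sqrt{NT}(\hat\beta-\beta)$ is not bounded in probability.*

*(ii) Let Assumptions 1–5 and Condition D hold. If $Th^{2m}\to\infty$ and $NTh^{4(k-1)}\to0$, then the polar sieve is admissible and $\hat\beta$ is oracle normal.*

Part (i) holds for every $k$, so no amount of smoothness lets a fixed sieve work on an open set when $q<m+\nu(m)$. If $T=N^\rho$ with $0<\rho<1$, the conditions on $h$ in part (ii) can be met when $k-1>m(1+\rho)/(2\rho)$.

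**Remark 1.** The obstruction is a parallelogram $\mathcal G(a_1)-\mathcal G(a_2)=\mathcal G(a_3)-\mathcal G(a_4)$ inscribed in the image of $\mathcal G$. When $q<m+\nu(m)$, an open dense set of maps have one. A sieve that does not know where it lies leaves a residual sum of squares that does not vanish. The resulting bias is at least of order $1/T$, which exceeds $(NT)^{-1/2}$.

The last theorem shows that the extra averages are the price of discarding the time ordering of the $\hat s_t$.

**Theorem 4.** *Let Assumptions 1–4 hold, and let $\mathcal G$ be an injective immersion on $\Omega$. Use the cumulated basis with*

$$
L\le T,\qquad Lh^m\to\infty,\qquad L^2T/N\to0,\qquad NTh^{4k}\to0 .
$$

*Then $\hat\beta$ is oracle normal.*

**Remark 2.** If $T=N^\rho$, such $L$ and $h$ exist when

$$
k>\frac{m(1+\rho)}{4\min\{\rho,(1-\rho)/2\}} .
$$

The spline corridor in Remark 2 of MW has $(1-\rho)/8$ in place of $(1-\rho)/2$, so the smoothness threshold here is no higher. MW need stationary errors and factors, which Theorem 4 does not. On the other hand, they allow the factors to have unbounded support.

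## 4. Empirical Implications

The table gives the smallest $q$ for which each property holds on an open set of average responses, given enough smoothness.

| Number of factors $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Fixed sieve in differences, consistency | 2 | 4 | 7 | 9 | 11 |
| Fixed sieve in differences, $\sqrt{NT}$ inference | 2 | 4 | 8 | 10 | 14 |
| Cumulated basis, $\sqrt{NT}$ inference ($q\ge2$ always) | 2 | 2 | 3 | 4 | 5 |

Suppose that model (1) holds for the levels in the wage inequality application of MW. Their narrow model has $q=3$. After differencing, it can accommodate one nonlinear factor rather than three. With two or three factors, it generically removes nothing that linear CCE in differences would not.

Their full model has $q=9$. A fixed sieve can then accommodate at most four factors for consistency and three for inference, rather than nine. These counts describe what the procedure can guarantee, and they do not show that the reported estimates are biased.

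## 5. Concluding Remarks

Differencing and nonlinear sieves do not commute. Applying a fixed sieve to differenced averages at least doubles the number of averages needed, and for inference it can nearly triple it. Differencing the basis instead avoids the loss.

The results are asymptotic, and we report no simulations. The lower bounds concern the sieves specified above and do not restrict other estimators of $\beta$. Unit roots are allowed in the errors, but unbounded stochastic trends in the factors are not covered.

## Appendix A. Proofs of Main Results

We use five auxiliary lemmas, proved in Appendix B. Write $R_\psi=\|M\Delta\psi\|^2$ and $\zeta_t=\hat s_t-S_{\overline{\mathcal G}}(w_t)$, so that $\mathbb E\|\zeta_t\|^2\le C/N$.

**Lemma A1.** *In design $(\mathcal G,\psi)$, let $\hat P$ be a function of the $\hat s_t$ whose column space contains the $q$ series in $\hat s_t$. Then $R_\psi/T\le C\|\hat\beta-\beta\|+O_p((NT)^{-1/2})$.*

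**Lemma A2.** *Suppose that $\psi(a)-\psi(b)$ is not almost everywhere on $\Omega^2$ a Borel function of $S(a,b)$. Then in design $(\mathcal G,\psi)$, $R_\psi\ge cT$ w.p.a.1 for each basis in Theorem 1.*

**Lemma A3.** *Let $m\le q<2m$. There are an $n\ge3$ and a proper algebraic subset $\mathcal Y$ of $(\mathbb R^{q\times m})^n$ such that the following holds for $(D_1,\dots,D_n)\notin\mathcal Y$. Every $[D_j,D_l]$ with $j\ne l$ has rank $q$. If row vectors $u_1,\dots,u_n$ are such that every $[u_j,u_l]$ lies in the row space of $[D_j,D_l]$, then $u_j=\lambda'D_j$ for all $j$ and a single $\lambda$.*

**Lemma A4.** *Let $m\le q<m+\nu(m)$. For an open dense set of $\mathcal G$, there are distinct interior points $a_1,\dots,a_4$ of $\Omega$ such that $S(a_1,a_2)=S(a_3,a_4)$ and $[\nabla\mathcal G(a_1),\dots,\nabla\mathcal G(a_4)]$ has rank $q$. If $q=2m$, we may also require $\nabla S$ to be invertible at $(a_1,a_2)$ and at $(a_3,a_4)$.*

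**Lemma A5.** *Let $j\ge1$, and let $\Pi_N\to\Pi$ in $C^j$ near a compact subset $\mathcal K$ of a manifold. Suppose that $\Pi$ takes values in a Euclidean space and is an injective immersion on $\mathcal K$. For large $N$, every $C^j$ function $\phi$ on a fixed neighbourhood of $\mathcal K$ equals $H\circ\Pi_N$ on $\mathcal K$, where $H$ is supported in a fixed ball and $\|H\|_{C^j}\le C\|\phi\|_{C^j}$.*

### A.1 Proof of Lemma 1

Condition on the factors. Let $U_i=[\varepsilon_i+V_i\beta,V_i]$, and let $\Xi$ stack the $\xi_t'$. Then $P=I_T-M$ is a function of $W=\sum_iU_i+\sqrt N\,\Xi$. So is $r_i$, which denotes $M\Delta g_i$ or a column of $M\Delta G_i$.

Choose constants $K_0\ge1$ and $R_0$ such that $\operatorname{rank}P\le K_0$ and $\max_i\|r_i\|^2\le R_0$ w.p.a.1. We can take $K_0=o(T)$, with $R_0=o(T)$ in part (i) and $R_0=o(\sqrt{T/N})$ in part (ii). Replace $P$ and the $r_i$ by zero outside this event. They remain functions of $W$.

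*Moments.* Consider a second or fourth cumulant of an error process whose ordered time indices have largest gap $j$. Davydov's inequality bounds it by $C\alpha_i(j)^{\eta/(4+\eta)}$. These cumulants are therefore absolutely summable, uniformly in $i$ (compare Andrews, 1991, Lemma 1). Hence, for $A\in\{\varepsilon_i,V_i\}$ and non-random $a$,

$$
\mathbb E\langle a,A\rangle^4\le C\|a\|^4,\qquad \mathbb E\|A\|^2\le CT,\qquad \operatorname{Var}\|A\|^2\le CT. \tag{2}
$$

For large $N$ we have $\mathbb E\|A\|^2\le N/2$, so that

$$
\mathbb E\big[\|A\|^4\,1\{\|A\|^2>N\}\big]\le4\operatorname{Var}\|A\|^2\le CT. \tag{3}
$$

*Own terms.* Let $E_i=\{\|\varepsilon_i\|^2\le N,\ \|V_i\|^2\le N\}$. Given all errors, the likelihood ratio of $W$ with respect to $W-U_i$ has second moment $\exp(\|U_i\|^2/N)$, which is bounded on $E_i$. By the Cauchy–Schwarz inequality, for any $\phi\ge0$,

$$
\mathbb E[\phi(U_i,W)1_{E_i}]\le C\,\{\mathbb E\,\phi(U_i,W-U_i)^2\}^{1/2}.
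$$

On the right, the second argument is independent of $U_i$. For a fixed projection $P$ of rank at most $K_0$, (2) gives $\mathbb E\|PA\|^4\le CK_0^2$. Outside $E_i$ we use (3).

Let $v_i$ be a column of $V_i$, and let $\epsilon_i$ be either $\varepsilon_i$ or $v_i$. We obtain

$$
\mathbb E(v_i'P\varepsilon_i)^2\le C(K_0+T^2/N),\qquad \mathbb E\|Pv_i\|^2\le CK_0,\qquad \mathbb E(r_i'\epsilon_i)^2\le CR_0. \tag{4}
$$

*Cross terms.* Let $\Lambda$ be the linear map through which $A$ enters $U_i$. Let $A^*=\Lambda A+\tfrac12\sqrt N\,\Xi^*$, with $\Xi^*$ an independent copy of $\Xi$. We claim that

$$
\mathbb E\|\mathbb E(A\mid A^*)\|\le C\sqrt{T/N}. \tag{5}
$$

Put $A_0=A1\{\|A\|^2\le N\}$, let $A_1$ be an independent copy of $A_0$, and let $\varphi$ be the density of $\tfrac12\sqrt N\,\Xi^*$. By (3), both $\mathbb E\|A-A_0\|$ and $\|\mathbb EA_0\|$ are at most $CTN^{-3/2}$. Moreover,

$$
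\begin{aligned}
\big(\mathbb E\|\mathbb E(A_0\mid A^*)\|\big)^2
&=\Big(\int\|\mathbb E[A_0\varphi(y-\Lambda A_0)]\|\,dy\Big)^2
\le\int\frac{\|\mathbb E[A_0\varphi(y-\Lambda A_0)]\|^2}{\varphi(y)}\,dy\\
&=\mathbb E\big[\langle A_0,A_1\rangle e^{4\langle\Lambda A_0,\Lambda A_1\rangle/N}\big]\\
&\le\|\mathbb EA_0\|^2+\frac CN\,\mathbb E\big|\langle A_0,A_1\rangle\langle\Lambda A_0,\Lambda A_1\rangle\big|\le\frac{CT}N .
\end{aligned}
$$

Here the exponent is bounded, and both inner products have second moments at most $CT$ by (2). This proves (5).

For $i\ne j$, write $\Xi$ as half the sum of four independent copies. Attach one copy to each of $V_i,\varepsilon_i,V_j,\varepsilon_j$, as in the definition of $A^*$. Given the four noisy matrices and the other errors, $W$ is fixed and $V_i,\varepsilon_i,V_j,\varepsilon_j$ are independent. Their conditional means are mutually independent and satisfy (5). Therefore

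$$
|\mathbb E(v_i'P\varepsilon_i\;v_j'P\varepsilon_j)|\le C(T/N)^2,\qquad |\mathbb E(r_i'\epsilon_i\;r_j'\epsilon_j)|\le CR_0T/N .
$$

Together with (4), this gives

$$
\mathbb E\Big(\sum_iv_i'P\varepsilon_i\Big)^2\le C(NK_0+T^2)=o(NT),\qquad \mathbb E\Big(\sum_ir_i'\epsilon_i\Big)^2\le CR_0NT. \tag{6}
$$

*Conclusion.* By (4), $\sum_i\|MX_i-V_i\|^2=o_p(NT)$. Hence $(NT)^{-1}\sum_iX_i'MX_i\overset p\to\Sigma_v$. Next,

$$
X_i'M(y_i-X_i\beta)=V_i'\varepsilon_i-V_i'P\varepsilon_i+V_i'M\Delta g_i+\Delta G_i'M\varepsilon_i+\Delta G_i'M\Delta g_i. \tag{7}
$$

The last term is at most $CR_0$ in norm. By (6), the last four terms sum over $i$ to $o_p(NT)$ in part (i) and to $o_p(\sqrt{NT})$ in part (ii). By (2), $\mathbb E\|V_i'\varepsilon_i\|^4\le CT^2$. Lyapunov's theorem then gives $(NT)^{-1/2}\sum_iV_i'\varepsilon_i\overset d\to\mathcal N(0,\Theta)$, which proves consistency and normality.

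In part (ii), (4) and (7) also give

$$
\sum_i\|\hat\omega_i-V_i'\varepsilon_i\|^2\le o_p(NT)+C\|\hat\beta-\beta\|^2\sum_i\|X_i\|^4=o_p(NT).
$$

Consistency of the estimator of $\Theta$ follows from Chebyshev's inequality. ∎

### A.2 Proof of Lemma 2

The map $\Phi_{\mathcal G}$ depends continuously, in $C^1$, on $\mathcal G\in\mathcal C$. Injective immersions of a compact set are stable under small $C^1$ perturbations. Hence Condition D is open.

If $q\ge m+\nu(m)$, take $\mathcal G(f)=(f,B(f,f),0)$ with $B$ nonsingular. Then $\Phi_{\mathcal G}=(e,2B(\bar f,e),0)$. From $\Pi_{\mathcal G}$ we recover smoothly first $e$ and $\|\Phi_{\mathcal G}\|$, then $r$ and $B(\bar f,e)$. Finally we recover $\bar f$, because $B(\cdot,e)$ is injective. So Condition D holds.

Conversely, Condition D implies that $S(w)=S(w^*)$ is impossible when $w$ is off the diagonal and $w^*\ne w$. If $q<m+\nu(m)$, Lemma A4 shows that this fails on a dense set. The open set must then be empty. ∎

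### A.3 Proof of Theorem 1

Fix distinct points $a_1,a_2,\dots$ that are dense in the interior of $\Omega$. For any $n$ of them, the map from $\mathcal G$ to its $n$ Jacobians is linear, continuous and onto. Hence, for generic $\mathcal G$, every such $n$-tuple of Jacobians avoids the set $\mathcal Y$ of Lemma A3. Take such a $\mathcal G$.

Suppose that $\psi(a)-\psi(b)=H(S(a,b))$ almost everywhere. At $(a_j,a_l)$, the map $S$ is a submersion, so we can use $S$ as part of a local coordinate system. By Fubini's theorem and continuity, $\psi(a)-\psi(b)$ does not depend on the remaining coordinates. Differentiating shows that $[\nabla\psi(a_j),\nabla\psi(a_l)]$ lies in the row space of $[\nabla\mathcal G(a_j),\nabla\mathcal G(a_l)]$.

Apply Lemma A3 to $a_1,\dots,a_{n-1},a_l$ for each $l\ge n$. The vector $\lambda$ is determined by the first two points, so it does not depend on $l$. Thus $\nabla\psi=\lambda'\nabla\mathcal G$ on a dense set, and $\psi$ is an affine function of $\mathcal G$ on $\Omega$. For every other $\psi$, Lemmas A1 and A2 give the result. ∎

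### A.4 Proof of Theorem 2

Consider (i), and define the compact sets

$$
Z_{\epsilon,\delta}(\mathcal G)=\{w\in\Omega^2:\ \|S(w^*)-S(w)\|\le\delta\text{ for some }w^*\in\Omega^2\text{ with }\|w^*-w\|\ge\epsilon\}.
$$

They decrease to $Z_{\epsilon,0}$ as $\delta\downarrow0$. We first show that $Z_{\epsilon,0}$ is Lebesgue null for all $\epsilon>0$. Under Condition D it lies in the diagonal, so let $q>2m$.

Fix $w=(a,b)$ with $a\ne b$, and perturb $\mathcal G$ by a polynomial map $\pi$ of degree at most three. For $w^*=(a^*,b^*)\ne w$, the linear map

$$
\pi\mapsto\pi(a)-\pi(b)-\pi(a^*)+\pi(b^*)
$$

is onto $\mathbb R^q$, because cubics interpolate at four points. The pairs $(w^*,\pi)$ with $w^*\ne w$ and $S_{\mathcal G+\pi}(w^*)=S_{\mathcal G+\pi}(w)$ therefore lie in a $C^1$ manifold of codimension $q>2m$. Its projection on $\pi$ is null. By Fubini's theorem, $Z_{\epsilon,0}(\mathcal G+\pi)$ is null for all $\epsilon$ and almost every $\pi$.

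The set of $\mathcal G$ for which $Z_{\epsilon,0}$ has measure less than $\epsilon$ is thus dense. It is also open, since $Z_{\epsilon,0}(\mathcal G^*)\subset Z_{\epsilon,\delta}(\mathcal G)$ when $\sup\|\mathcal G^*-\mathcal G\|\le\delta/4$. Intersecting over $\epsilon=1,1/2,1/3,\dots$ proves the claim for generic $\mathcal G$.

Call period $t$ regular if $\|\zeta_t\|\le h$. Since $Nh^2\to\infty$, all but $o_p(T)$ periods are regular. The regular periods occupy $O(h^{-2m})$ cubes, so the sieve is admissible.

Given $\epsilon$, choose $\delta$ with $\Pr(w_t\in Z_{\epsilon,\delta})<\epsilon$. Suppose that a cube contains a regular period $t_0$ with $w_{t_0}\notin Z_{\epsilon,\delta}$. For large $N$, all regular periods in that cube satisfy $\|w_t-w_{t_0}\|<\epsilon$. Fit $\Delta\mathcal G_i$ by its value at $t_0$ in such cubes and by zero in the others. This gives $\mathbb ER/T\le C\epsilon+o(1)$, so Lemma 1(i) applies.

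Consider (ii). Here $q<m+\nu(m)$, so take $a_1,\dots,a_4$ from Lemma A4. Let $B_1,\dots,B_4\subset\Omega$ be disjoint closed balls centred at these points, and put $A_1=B_1\times B_2$ and $A_2=B_3\times B_4$. Let $\chi_1$ be smooth, equal to one on $B_1$ and zero on the other three balls.

Then $\chi_1(a)-\chi_1(b)$ equals one on $A_1$ and zero on $A_2$. By the inverse function theorem, the distributions of $S$ on $A_1$ and on $A_2$ both dominate a multiple of Lebesgue measure near $S(a_1,a_2)$. Hence the increment of $\chi_1$ is not a function of $S$, and Lemmas A1 and A2 apply with $\psi=\chi_1$. ∎

### A.5 Proof of Theorem 3

Consider (i). Take $A_1$, $A_2$ and $\chi_1$ as in the previous proof, and let $\chi_2$ be smooth, equal to one on $B_3$ and zero on the other three balls. On $A_j$ we have $S_{\mathcal G_\theta}=S+\theta_j$.

Let $b_j$ be uniform on $A_j$, and let $\zeta$ be a copy of $\zeta_t$, all independent of each other and of the data. By the rank statement in Lemma A4, we can choose $r_0$ so that the distribution of $D=S(b_1)-S(b_2)$ dominates $c$ times Lebesgue measure on the ball of radius $2r_0$.

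Put $s_j=S(b_j)+\theta_j+\zeta$, and let $I_j$ be the set of even $t\ge4$ with $w_t\in A_j$. Define the leverage of $s_j$ by

$$
\ell_j(\theta_j)=\sup_{\phi\in\mathcal P_N}\frac{\phi(s_j)^2}{\phi(s_j)^2+\sum_{t\in I_j}\phi(\hat s_t)^2},
$$

with $0/0=0$. It depends on $\theta$ only through $\theta_j$.

The even periods are independent and identically distributed. Thus $\ell_j$ has the distribution of the leverage of period 2 among the even periods in $A_j$, given $w_2\in A_j$. Leverages sum to the rank of the design, so

$$
\mathbb E\ell_j(\theta_j)\le C\,\mathbb E(\operatorname{rank}\hat P)/T .
$$

Let $\mathcal T_j$ be the set of $\theta_j$ with $\|\theta_j\|\le r_0$ and $\mathbb E\ell_j(\theta_j)\to0$. If the sieve is admissible at $\theta$, then $\theta\in\mathcal T_1\times\mathcal T_2$.

Write $R(\theta)$ for $R_{\chi_1}$ in design $(\mathcal G_\theta,\chi_1)$, and let $\phi\in\mathcal P_N$ be the least squares fit to $\Delta\chi_1$. Then

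$$
\sum_{t\in I_1}(\phi(\hat s_t)-1)^2+\sum_{t\in I_2}\phi(\hat s_t)^2\le R(\theta).
$$

If $\theta_2=\theta_1+D$, then $s_1=s_2$. At this common point, either $|\phi-1|$ or $|\phi|$ is at least $1/2$. Both $\phi-1$ and $\phi$ belong to $\mathcal P_N$, so

$$
\ell_1(\theta_1)+\ell_2(\theta_1+D)\ge\frac1{1+4R(\theta_1,\theta_1+D)} .
$$

Integrate over those $\theta_1\in\mathcal T_1$ for which $\theta_1+D\in\mathcal T_2$, and take expectations. On the right, $D$ is independent of the data. In the second term on the left, substitute $\theta_2=\theta_1+D$. The result is

$$
c\int_{\mathcal T_1\times\mathcal T_2}\mathbb E\frac1{1+4R(\theta)}\,d\theta\le\sum_{j=1}^2\int_{\mathcal T_j}\mathbb E\ell_j(\theta_j)\,d\theta_j\to0,
$$

where the limit follows from dominated convergence.

If $\hat\beta$ is $\sqrt{NT}$-consistent at $\theta$, Lemma A1 gives $R(\theta)=O_p(\sqrt{T/N})=o_p(1)$. The integrand on the left then tends to one. By Fatou's lemma, such $\theta$ form a null subset of $\mathcal T_1\times\mathcal T_2$.

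Consider (ii). Let $\psi$ be a component of some $\mathcal G_i$, and define $\Phi_\psi$ in the same way as $\Phi_{\mathcal G}$. Apply Lemma A5 with $j=k-1$, $\Pi_N=\Pi_{\overline{\mathcal G}}$ and $\phi=\Phi_\psi/\|\Phi_{\overline{\mathcal G}}\|$. This gives

$$
\psi(a)-\psi(b)=H^*(S_{\overline{\mathcal G}}(a,b)),\qquad H^*(s)=\|s\|\,H(s/\|s\|,\|s\|),\quad H^*(0)=0 .
$$

The function $H$ has bounded support and bounded $C^{k-1}$ norm, uniformly in $i$ and $N$. Hence $H^*$ is uniformly Lipschitz. Replacing $H$ by its Taylor polynomial on each cube approximates $H^*$ within $Ch^{k-1}$. Therefore

$$
R\le CTh^{2(k-1)}+C\sum_t\|\zeta_t\|^2=o_p(\sqrt{T/N}).
$$

To bound the rank, fix $\epsilon\in(0,1)$. If $\|f_t-f_{t-1}\|\ge\epsilon$ and $\|\zeta_t\|\le\epsilon h$, the polar coordinates of $\hat s_t$ lie within $Ch$ of $\Pi_{\overline{\mathcal G}}(\mathcal W)$. This set is a Lipschitz image of a compact $2m$-dimensional set, so these periods occupy $O(h^{-2m})=o(T)$ cubes. The expected share of the other periods is at most

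$$
\Pr(\|f_1-f_0\|<\epsilon)+C/(N\epsilon^2h^2).
$$

Since $Nh^2\to\infty$ and $\epsilon$ is arbitrary, the sieve is admissible. Lemma 1(ii) completes the proof. ∎

### A.6 Proof of Theorem 4

In the block that follows $t_0$,

$$
\hat c_t=\overline{\mathcal G}(f_t)-\overline{\mathcal G}(f_{t_0})+\kappa_t,\qquad \kappa_t=\sum_{s=t_0+1}^t\zeta_s .
$$

By (2), $\mathbb E\|\kappa_t\|^2\le CL/N$. By Lemma A5, each component $\psi$ of $\mathcal G_i$ equals $H\circ\overline{\mathcal G}$ on $\Omega$, with $\|H\|_{C^k}\le C$.

Choose a piecewise polynomial $\pi$ within $Ch^k$ of $H(\cdot+\overline{\mathcal G}(f_{t_0}))$. Then $|\psi(f_t)-\pi(\hat c_t)|\le C(h^k+\|\kappa_t\|)$ for $t=t_0$ and throughout the block. Taking differences gives

$$
R\le CTh^{2k}+O_p(TL/N)=o_p(\sqrt{T/N}).
$$

In each block, the points $\hat c_t$ with $\|\kappa_t\|\le h$ occupy $O(h^{-m})$ cubes. Every other point affects at most two rows of $\hat P$. Thus

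$$
\mathbb E(\operatorname{rank}\hat P)/T\le C/(Lh^m)+CL/(Nh^2).
$$

Since $h^{-2}\le h^{-2m}=o(L^2)$ and $L^3\le L^2T=o(N)$, both terms vanish. Lemma 1(ii) applies. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A1

Put $y_i^0=y_i-X_i\beta$. Then

$$
\sum_iX_i'My_i^0=N\bar X'M\bar y^0+\sum_i(X_i-\bar X)'M(y_i^0-\bar y^0).
$$

The projection $M$ annihilates the series in $\hat s_t$. These differ from the averages by $N^{-1/2}\xi_t$, so the first term is $O_p(T)$. In the second term,

$$
X_i-\bar X=\gamma_i\Delta\psi\,e_1'+V_i-\bar V,\qquad y_i^0-\bar y^0=\gamma_i\Delta\psi+\varepsilon_i-\bar\varepsilon .
$$

By normality, the centred errors are independent of $M$ and the factors. Each term involving them has conditional mean zero and variance $O(NT)$. Hence

$$
\frac1{NT}\sum_iX_i'My_i^0=e_1\,\overline{\gamma^2}\,R_\psi/T+O_p((NT)^{-1/2}),
$$

where $\overline{\gamma^2}\to1$. By the normal equations, the norm of the left side is at most $\|\hat\beta-\beta\|(NT)^{-1}\sum_i\|X_i\|^2$. This is at most $C\|\hat\beta-\beta\|$ w.p.a.1. ∎

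### B.2 Proof of Lemma A2

Dropping the odd periods cannot increase the residual sum of squares. For even $t$, condition on $S(w_t)$ and $\zeta_t$. The even entries of $\Delta\psi$ are then independent and bounded. By hypothesis and the law of large numbers, their conditional variances $\sigma_t^2$ sum to at least $cT$ w.p.a.1.

Let $\mathcal V$ be a subspace of dimension $K$ determined by the conditioning variables, and let $\delta$ be the distance from the even part of $\Delta\psi$ to $\mathcal V$. Conditionally,

$$
\mathbb E\delta^2\ge\sum_t\sigma_t^2-CK .
$$

The distance is a convex 1-Lipschitz function of bounded independent variables. Talagrand's (1995) inequality says that such a function deviates from its median by more than $x$ with probability at most $4e^{-cx^2}$ (see Tao and Vu, 2006, for this use). Hence $\delta^2\ge cT$ with conditional probability at least $1-Ce^{-cT}$, whenever $K/T$ is small enough.

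For a fixed sieve, take $\mathcal V$ to be the column space of the even rows of $\hat P$.

For the splines, the knots split the even-period values of each average into at most $J+1$ consecutive groups. There are at most $(T+1)^{qJ}=e^{o(T)}$ possible splittings. For each one, the column space lies in the space of sums of groupwise cubics, which has dimension at most $4q(J+1)$. A union bound finishes the proof. ∎

### B.3 Proof of Lemma A3

If $q=m$, take $n=3$ and require the $D_j$ to be invertible. So let $m<q<2m$.

Call an $m$-dimensional subspace of $\mathbb R^q$ a *plane*, and call two planes *transversal* if their sum is $\mathbb R^q$. A *compatible family* on a set of planes assigns a linear functional to each plane, such that the functionals on any two transversal planes agree on their intersection. The family is *trivial* if all its members are restrictions of one functional on $\mathbb R^q$.

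Since $q-m\le m-1$, through any vector there is a plane transversal to any finitely many given planes. We use this twice.

First, every compatible family on the set of all planes is trivial. Any two planes through $x$ are transversal to a third plane through $x$, so the value assigned to $x$ does not depend on the plane. This value is linear on every plane. Since $m\ge2$, it is linear on $\mathbb R^q$.

Second, every plane is spanned by its intersections with $m$ planes transversal to it, one through each vector of a basis. The same $m$ planes serve for all nearby planes. By compactness of the Grassmannian, there is a finite set $\mathcal F_0$ such that every plane is spanned by its intersections with transversal members of $\mathcal F_0$. A compatible family on any $\mathcal F\supset\mathcal F_0$ is therefore determined by its restriction to $\mathcal F_0$.

Among finite sets $\mathcal F\supset\mathcal F_0$ with at least three elements, choose one whose space of compatible families has the smallest dimension. Restriction from any larger finite set to $\mathcal F$ is injective, and hence bijective. So each compatible family on $\mathcal F$ extends uniquely to every larger finite set, and therefore to all planes. By the first step, it is trivial.

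Let $n=|\mathcal F|$, and let $\mathcal E$ index the transversal pairs in $\mathcal F$. Consider the following linear system in the unknowns $u_j$ and $\lambda_{jl}$:

$$
u_j=\lambda_{jl}'D_j,\qquad u_l=\lambda_{jl}'D_l,\qquad (j,l)\in\mathcal E .
$$

For all $(D_1,\dots,D_n)$ it has the $q$-dimensional space of solutions $\lambda_{jl}=\lambda$, $u_j=\lambda'D_j$. When the columns of the $D_j$ are bases of the planes in $\mathcal F$, we have just shown that there are no others. The same is therefore true outside the zero set of a minor of the coefficient matrix, and this minor is a nonzero polynomial.

Let $\mathcal Y$ be the union of that zero set and the sets on which some $[D_j,D_l]$ has rank less than $q$. ∎

### B.4 Proof of Lemma A4

Openness follows from the rank conditions and the implicit function theorem.

For density, we may assume that $\nabla\mathcal G(0)$ is injective. Modulo its range, $\nabla^2\mathcal G(0)$ is a symmetric bilinear map into a space of dimension $q-m<\nu(m)$. Hence there are nonzero $u$ and $v$, and a vector $x$, such that

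$$
\nabla^2\mathcal G(0)(u,v)+\nabla\mathcal G(0)x=0 .
$$

Rescale $v$ and $x$ so that $v\ne\pm u$. For small $\tau>0$, the points

$$
a_1=\tau u+\tau v+\tau^2x,\qquad a_2=\tau u,\qquad a_3=\tau v,\qquad a_4=0
$$

are distinct. Taylor's theorem gives $\mathcal G(a_1)-\mathcal G(a_2)-\mathcal G(a_3)+\mathcal G(a_4)=o(\tau^2)$.

Take a symmetric bilinear form $Q$ with $Q(u,v)=1$. The same alternating sum for $f\mapsto Q(f,f)$ equals $2\tau^2+O(\tau^3)$. Adding $\lambda_\tau Q(f,f)$ to $\mathcal G$, for suitable vectors $\lambda_\tau\to0$, therefore makes the sum exactly zero.

Now fix $\tau$. A further arbitrarily small perturbation changes the four Jacobians freely while leaving the four values unchanged. Since $q<3m$, this secures the rank conditions. ∎

### B.5 Proof of Lemma A5

The map $\Pi$ embeds a neighbourhood of $\mathcal K$. A tubular neighbourhood of the image gives a $C^j$ left inverse $\Psi$, defined on an open set (Hirsch, 1976, Chapter 4).

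Then $\Psi\circ\Pi_N$ converges to the identity in $C^j$ near $\mathcal K$. For large $N$, it has an inverse on a fixed smaller neighbourhood, and this inverse is bounded in $C^j$. Take

$$
H=\phi\circ(\Psi\circ\Pi_N)^{-1}\circ\Psi,
$$

multiplied by a fixed smooth cutoff that equals one near $\Pi(\mathcal K)$. ∎
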